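# Quantal Stackelberg Equilibrium in Games of Bounded Rank-Width: An Approximation Scheme and ETH-Tight Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal commitments against a quantal-responding opponent can be approximated efficiently in security games, because the objective splits over the targets. For general normal-form games, the methods with global guarantees rely on mixed-integer programming. We measure how far a game is from being separable by the *rank-width* $w$ of its utility matrices. For the traveler's dilemma, Bertrand competition and the war of attrition, $w\le 6$ regardless of the number of actions. We (1) compute an $\epsilon$-optimal commitment in time $(wL/\epsilon)^{O(w)}$ times a fixed polynomial in the size of the game, for utilities in $[0,1]$ and any generator with an $L$-Lipschitz logarithm. We (2) show under the Exponential Time Hypothesis (ETH) that, in general-sum games, the exponents of both $L$ and $1/\epsilon$ must grow linearly with $w$. The bound for $L$ holds for logit followers and every fixed error $\epsilon<1$. Finally, we (3) prove a conjecture of Černý, Lisý, Bošanský and An on the number of local optima, and show that it is sharp for interior optima of logit games with two leader actions.

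## 1 Introduction

Agencies that protect airports or wildlife commit to randomized strategies against human opponents [Tambe, 2011]. A standard model of such opponents is *quantal response* [McKelvey and Palfrey, 1995], in which the probability of an action grows with its utility. The best commitment against this behavior is a *Quantal Stackelberg Equilibrium* (QSE).

In security games, the logit QSE can be approximated efficiently because each term of the objective depends on the coverage of one target [Yang *et al.*, 2012]. Černý *et al.* [2020] pointed out that classical economic games, such as the traveler's dilemma, do not have this form. They extended Dinkelbach's method to all normal-form games (NFGs) and solved its subproblems by mixed-integer programs. These programs have binary variables for every action of the follower, and their error bounds grow exponentially with the logit rationality parameter. Later work proved NP-hardness in extensive-form games and noted that polynomial algorithms are known only for narrow classes of one-shot games [Milec *et al.*, 2021]. This leaves the question of how much separability an efficient algorithm needs.

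We show that a weak form is enough. It suffices to split the actions recursively so that each part interacts with the rest through matrices of rank at most $w$. We call the least such $w$ the *width* of the game. For utilities in $[0,1]$ and a generator with an $L$-Lipschitz logarithm, we approximate QSE in time $(wL/\epsilon)^{O(w)}$ times a fixed polynomial (Theorem 5). For logit response, $L$ is the rationality parameter. The running time is thus polynomial in the size, the rationality and $1/\epsilon$ for the traveler's dilemma, Hotelling's location game and other classical games.

We then show that, under ETH, the exponent is optimal up to a constant factor for general-sum games (Proposition 6 and Theorem 8). A perfectly rational follower can be handled in polynomial time in every NFG [Conitzer and Sandholm, 2006], so one might expect the dependence on $L$ to be removable. It is not. For every large enough fixed $w$, an algorithm polynomial in the size of the game needs a factor $L^{\Omega(w)}$ even to tell a QSE value above $0.99$ from one below $0.01$. The proof embeds a recursive verification of integer squaring in a game whose width does not grow with the depth of the recursion.

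Our width is a real-valued version of the rank-width of Oum and Seymour [2006]. Dynamic programming over such decompositions is known for integer programs [Cunningham and Geelen, 2007]. Discretization over tree decompositions gives approximately feasible solutions of polynomial programs [Bienstock and Muñoz, 2018]. Lower bounds for these settings appear in [Fomin *et al.*, 2018; Faenza *et al.*, 2022]. Our algorithm follows this line of work. It discretizes conditional probabilities, which keeps the strategy exactly feasible and the exponent of the game's size independent of $w$.

## 2 Background

A two-player NFG $G$ has a leader $l$ and a follower $f$, disjoint action sets $\mathcal A_l,\mathcal A_f$, and utilities $u_l,u_f:\mathcal A_l\times\mathcal A_f\to\mathbb Q$. We write $V=\mathcal A_l\cup\mathcal A_f$, $N=|V|$ and $m=|\mathcal A_f|$. The encoding length of the game is $|G|$. The expected utilities under a mixed strategy $\delta$ of the leader are $u_i(\delta,b)$. Except in Proposition 1, all utilities are scaled to $[0,1]$.

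### Solution Concepts in NFGs

**Definition 1.** *A* generator *is a positive function $g$. The follower plays $b$ with probability proportional to $g(u_f(\delta,b))$. A* QSE *is a maximizer of the criterion function*

$$F(\delta)=\frac{\sum_{b\in\mathcal A_f}u_l(\delta,b)\,g(u_f(\delta,b))}{\sum_{b\in\mathcal A_f}g(u_f(\delta,b))}.\tag{1}$$

*A strategy is* $\epsilon$-optimal *if $F(\delta)\ge\max F-\epsilon$.*

The follower's risk attitude can be included in $g$ by composition. The *logit* generator is $g(y)=e^{\lambda y}$, where $\lambda>0$ is the rationality parameter.

**Definition 2.** *A generator has* steepness *$L\ge1$ if $|\ln g(y)-\ln g(y')|\le L|y-y'|$ on $[0,1]$.*

Every positive Lipschitz generator has finite steepness, and the logit generator has steepness $\max(\lambda,1)$. We normalize $g(0)=1$ and assume that $L$ is known. We also assume that $g$ can be evaluated to relative error $\gamma$ in time polynomial in $L$, $1/\gamma$ and the length of the argument.

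### Width of a Game

For $S\subseteq V$ and $i\in\{l,f\}$, let $U_i[S]$ be the following matrix with rows $S$ and columns $V\setminus S$. An entry indexed by $a\in\mathcal A_l$ and $b\in\mathcal A_f$, in either order, equals $u_i(a,b)$. An entry indexed by two actions of the same player is zero. Put

$$\rho(S)=\operatorname{rank}U_l[S]+\operatorname{rank}U_f[S].$$

Clearly $\rho(S)=\rho(V\setminus S)$ and $\rho(\{v\})\le2$. Cut ranks are submodular [Oum and Seymour, 2006], so $\rho(S\cap Z)+\rho(S\cup Z)\le\rho(S)+\rho(Z)$.

**Definition 3.** *A* decomposition *is a rooted binary tree of subsets of $V$. Its root is $V$, its leaves are the singletons, and each inner node is the disjoint union of its two children. Its width is the largest $\rho(S)$ over its nodes. The* width *of $G$ is the least width of a decomposition.*

**Example 1.** In a *comparison game of order $r$*, each player's actions are labeled by distinct real numbers. Each utility agrees with a matrix of rank at most $r$ on the pairs $a<b$, and with another such matrix on the pairs $a>b$. Utilities at ties are arbitrary.

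In the traveler's dilemma, claims $a<b$ pay $a+R$ and $a-R$, so the order is 1. The order is also 1 for Bertrand competition with any demand curve, the war of attrition, complete-information first-price and all-pay auctions, and security games with one resource. Hotelling's game of choosing sites on a segment with uniformly spread customers has order 2.

## 3 Properties of QSE in NFGs

We first show that local search can fail in the smallest games. Černý *et al.* [2020, Conjecture 3] conjectured that, for a suitable generator, a zero-sum game with $m$ follower actions can have $m-1$ local maxima. Their numerical evidence used two leader actions.

**Proposition 1.** *Let the leader have two actions, let $g$ be a logit generator, and let the utilities be unrestricted. A nonconstant criterion function has at most $m-1$ interior local maxima. For every $m$, some zero-sum game attains this number.*

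*Proof.* Let $x$ be the probability of the first action. After collecting equal exponents, $F=P/Q$ with

$$P=\sum_{j\le m'}p_j(x)e^{\beta_jx},\qquad Q=\sum_{j\le m'}c_je^{\beta_jx}.$$

Here $m'\le m$, the $p_j$ are affine, $c_j>0$, and $\beta_1<\dots<\beta_{m'}$. Apply the operator $d/dx-\beta_j$ twice to both $P$ and $Q$, for $j=1,\dots,m'-1$ in this order. The denominator stays positive throughout, and the last ratio is affine.

Consider one step, with parameter $\beta$, from $F=P/Q$ to $F_1=P_1/Q_1$. As in l'Hôpital's rule for monotonicity [Pinelis, 2006], put $\omega=e^{-\beta x}Q\,(F_1-F)$. Then

$$F'=(Q_1/Q)(F_1-F),\qquad \omega'=e^{-\beta x}Q\,F_1'.$$

If $F_1$ is nonconstant, Rolle's theorem shows that $F'$ has at most one more zero than $F_1'$. If $F_1$ is constant and $F$ is not, then $\omega$ is a nonzero constant and $F'$ has no zero. Hence the original criterion has at most $2m-2$ critical points. Since $k$ interior maxima require $2k-1$ critical points, $k\le m-1$.

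For the construction, rescale so that $\lambda=1$. Give the follower's $j$-th action the utility

$$y_j(x)=Cj+K^j(x-x_j),\qquad x_1=0,\quad x_{j+1}=x_j+C/K^j.$$

Fix $j<m$ and let $x=x_{j+1}+t/K^{j+1}$ with $t\in[-3,0]$. For large $K$, these $m-1$ intervals are disjoint and lie in $(0,1)$. We have $y_{j+1}=C(j+1)+t$. As $K\to\infty$, $y_i\to C(i+1)$ for $i\le j$, and $y_i\to-\infty$ for $i\ge j+2$.

Let $K\to\infty$ and then $C\to\infty$. The follower's expected utility minus $C(j+1)$ tends to $te^t/(1+e^t)$. This function is smaller at $t=-1$ than at $t=-3$ and $t=0$. For suitable $C$ and $K$, the leader therefore has a local maximum inside each interval. □

Next, we record which games have small width.

**Observation 2.** *(i) Every game has width at most $2m$. (ii) A comparison game of order $r$ has width at most $4r+2$. (iii) Adding a matrix of rank $r$ to one utility matrix changes each $\rho(S)$ by at most $2r$.*

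*Proof.* Every nonzero entry of $U_i[S]$ lies in the row or column of a follower action, which gives (i). The matrix $U_i[S]$ consists of two submatrices of $u_i$, one of them transposed, which gives (iii).

For (ii), sort $V$ by label, placing the leader's action first at ties. Use the prefixes and the singletons as nodes. For a prefix $S$, leader actions $a\in S$ and follower actions $b\notin S$ satisfy $a\le b$, with at most one tie. This block has rank at most $r+1$. The other block has $a>b$ throughout and rank at most $r$. □

Finally, only the relative errors of the follower's weights matter. This is why our running time will not be exponential in $L$.

**Observation 3.** *Let $z_b,z_b'\in[0,1]$ and $\pi_b,\pi_b'>0$ satisfy $|z_b-z_b'|\le\gamma$ and $|\ln(\pi'_b/\pi_b)|\le\kappa$ for all $b$. Then the $\pi$-weighted mean of $z$ and the $\pi'$-weighted mean of $z'$ differ by at most $\gamma+\kappa$.*

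*Proof.* Consider the mean of $z$ under the weights $\pi_b^{1-t}(\pi_b')^t$. Its derivative in $t$ is the covariance of $z_b$ and $\ln(\pi_b'/\pi_b)$, which is at most $\kappa$ in absolute value. Replacing $z$ by $z'$ at $t=1$ adds at most $\gamma$. □

## 4 Solving the Dinkelbach Subproblem

Dinkelbach's [1967] transformation, applied to QSE by Yang *et al.* [2012] and Černý *et al.* [2020], states that $\max F\ge p$ exactly when

$$\max_\delta\sum_{b\in\mathcal A_f}(u_l(\delta,b)-p)\,g(u_f(\delta,b))\ge0.\tag{2}$$

We solve a discrete version of (2) by dynamic programming over a decomposition.

### Finding a Decomposition

The following lemma adapts the algorithm of Oum and Seymour [2006] and a standard balancing argument (cf. [Courcelle and Kanté, 2007]).

**Lemma 4.** *If $G$ has width at most $w$, a decomposition of width at most $12w+16$ and depth $O(\log N)$ can be found in time $2^{O(w)}|G|^{O(1)}$, without knowing $w$.*

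*Proof.* We try $w=0,1,\dots$ until the following procedure succeeds. Starting from $V$, it splits any set $S$ with $|S|\ge2$ and $\rho(S)\le3w+4$ into two nonempty sets obeying the same bound on $\rho$. If $\rho(S)\le3w+2$, it splits off a singleton.

Otherwise, choose a column basis of each $U_i[S]$ and place a token on every chosen column. There are $\rho(S)\ge3w+3$ tokens, at most two per action. In an optimal decomposition, descend from the root to the child with more tokens until at most two thirds of the tokens remain. This gives a set $Z$ with $\rho(Z)\le w$ such that both $Z$ and $V\setminus Z$ hold at least $w+1$ tokens.

We find a set with these properties by trying all partitions of the actions that carry tokens. For each partition, we minimize the submodular function $\rho$ over its extensions in polynomial time [Grötschel *et al.*, 1981].

The tokens outside $Z$ mark independent columns of the matrices $U_i[S\cup Z]$, so $\rho(S\cup Z)\ge w+1$. Submodularity gives $\rho(S\cap Z)<\rho(S)$. Symmetrically, $\rho(S\setminus Z)<\rho(S)$. Neither set equals $S$, so both are nonempty.

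It remains to balance the resulting tree, which has maximum degree three. We cut it recursively into connected pieces, down to single nodes.

- A piece with at most three outgoing edges is cut so that each side has at most $5/6$ of its nodes. A suitable edge exists at a centroid.
- A piece with four outgoing edges is cut so that each side keeps two of them. Both new pieces then have three.

The recursion has depth $O(\log N)$. The actions outside a piece form a union of at most four sets, each of which is one side of a tree edge. Hence the actions inside have $\rho\le4(3w+4)$. Discarding pieces without actions and contracting nodes with one child gives the decomposition. □

### Separation via Conditional Probabilities

Fix such a decomposition and let $h$ be its depth. A *plan* assigns probabilities $\theta_1+\theta_2=1$ to the children $S_1,S_2$ of each inner node. If only one child contains leader actions, it must receive probability 1. Let $\mu^*_S$ be the product of the probabilities on the path from the root to $S$. The numbers $\mu^*_{\{a\}}$ form a strategy $\delta$ of the leader, and every strategy arises in this way.

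For $a\in\mathcal A_l$, let $r_a$ be the vector of all $2m$ utilities $u_i(a,b)$. For $b\in\mathcal A_f$, let $r_b=0$. Define $c_{\{v\}}=r_v$ and $c_S=\theta_1c_{S_1}+\theta_2c_{S_2}$, so that $\mu_S^*c_S=\sum_{a\in S}\delta_ar_a$. Two vectors describe how $S$ interacts with the rest of the game:

- $x_S^*$ is the restriction of $c_S$ to the follower actions outside $S$;
- $y_S^*$ is the restriction of $\sum_{a\notin S}\delta_ar_a$ to the follower actions in $S$.

In particular, $y^*_{\{b\}}=(u_l(\delta,b),u_f(\delta,b))$. The starred quantities satisfy

$$\mu_{S_j}=\theta_j\mu_S,\qquad x_S=\theta_1x_{S_1}+\theta_2x_{S_2},\qquad y_{S_j}=y_S+\mu_{S_{3-j}}x_{S_{3-j}}\tag{3}$$

for $j=1,2$. Each vector equation is read on the coordinates of its left side.

Let $1/\eta$ be a positive integer. The vector $x^*_S$ lies in the convex hull of zero and the restricted vectors $r_a$, $a\in S$. These span a space of dimension $d\le\rho(S)$. In polynomial time we can select $d$ of them that express all the others with coefficients in $[-2,2]$ (a barycentric spanner [Awerbuch and Kleinberg, 2008]).

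Take all combinations of the selected vectors whose coefficients are multiples of $\eta/d$ in $[-2,2]$. They form a *net* of $(4d/\eta+1)^d$ points, which approximates every possible $x_S^*$ within $\eta$ in the maximum norm. For $d=0$ the net is $\{0\}$. We build a net for $y_S^*$ in the same way.

A *state* of $S$ is a triple $(\mu_S,x_S,y_S)$, where $\mu_S\in[0,1]$ is a multiple of $\eta$ and the two vectors lie in their nets. A *labeling* consists of a plan whose probabilities are multiples of $\eta$, together with a state for each node, such that

- $\mu_V=1$;
- $\|x_{\{v\}}-x^*_{\{v\}}\|_\infty\le\eta$ at each leaf (this $x^*$ does not depend on the plan);
- all equations (3) hold within $4\eta$ in every coordinate.

At each follower leaf $b$, clip the two coordinates of $y_{\{b\}}$ to $[0,1]$. Let $z_b$ be the first. Let $\pi_b$ be a rational approximation of $g$ at the second, with error at most $\gamma=13h^2\eta$ in the logarithm. The *estimate* of the labeling is $\sum_bz_b\pi_b/\sum_b\pi_b$.

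---

**Algorithm 1** Dinkelbach's Method over a Decomposition

1. Compute the decomposition of Lemma 4.
2. Set $\eta\leftarrow1/\lceil104Lh^2/\epsilon\rceil$ and build the nets.
3. Set $LB\leftarrow0$ and $UB\leftarrow1$, and store any labeling.
4. While $UB-LB>\epsilon/8$:
   - set $p\leftarrow(LB+UB)/2$ and find a labeling maximizing $\sum_b(z_b-p)\pi_b$;
   - if the maximum is nonnegative, store this labeling and set $LB\leftarrow p$; otherwise set $UB\leftarrow p$.
5. Return the strategy of the stored labeling's plan.

---

**Theorem 5.** *Let $G$ have utilities in $[0,1]$ and width at most $w$, where $w\ge2$. Let $g$ have steepness $L$, and let $\epsilon\in(0,1)$. Algorithm 1 returns an $\epsilon$-optimal strategy in time $(wL/\epsilon)^{O(w)}|G|^{O(1)}$.*

*Proof.* The choice of $\eta$ gives $L\gamma\le\epsilon/8$.

First, take any labeling and compare its states with the starred quantities of its plan. Induction from the root gives $|\mu_S-\mu_S^*|\le4h\eta$. The second equation in (3) averages the errors of the children, so induction from the leaves gives $\|x_S-x_S^*\|_\infty\le\eta+4h\eta\le5h\eta$. Since $\mu_S$ and the entries of $x_S^*$ lie in $[0,1]$, we get $\|\mu_Sx_S-\mu_S^*x_S^*\|_\infty\le9h\eta$. At the root, $y_V=y_V^*=0$. Therefore

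$$\|y_S-y_S^*\|_\infty\le h(4\eta+9h\eta)\le\gamma.$$

By Observation 3, the estimate differs from the true value $F(\delta)$ by at most $\gamma+(L\gamma+\gamma)\le3\epsilon/8$.

Second, round the plan of a QSE to multiples of $\eta$. By induction from the leaves, each coordinate of $c_V$ changes by at most $h\eta$. Thus $F$ decreases by at most $(1+L)h\eta\le\epsilon/8$. Now round the starred quantities of the new plan to states, each within $\eta$. The three equations in (3) then hold within $2\eta$, $2\eta$ and $4\eta$. We obtain a labeling whose estimate is at least $\max F-\epsilon/2$.

The maximum in step 4 is nonnegative exactly when some labeling has estimate at least $p$. So the search ends with an estimate of at least $\max F-5\epsilon/8$, and the returned strategy is $\epsilon$-optimal.

Finally, each condition on a labeling involves only a node and its children, and the objective in step 4 is a sum over the leaves. For each node and state, we compute the best sum over its subtree by enumerating $\theta_1$ and the children's states. A node has $(wLh/\epsilon)^{O(w)}$ states. Since $h=O(\log N)$ and $(\ln N)^t\le t!\,N$ for every integer $t\ge0$, we have $h^{O(w)}\le w^{O(w)}N$. The time bound follows. □

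## 5 Limitations of Separation

We reduce from the NP-complete problem of deciding whether at most $n$ equations $x_a+x_b+x_c=1$ in $n$ variables have a 0/1 solution. The reduction of Schaefer [1978] from 3-SAT has linear size. With the sparsification lemma [Impagliazzo *et al.*, 2001], ETH thus gives a constant $c_0>0$ such that this problem has no $O(2^{c_0n})$-time algorithm.

Fix a power of two $k$ and pad the instance so that $n=k\ell$. Divide the equations into $k$ groups of at most $\ell$. In each group, add up the residuals with weights $4,4^2,\dots,4^\ell$. This gives $k$ equations

$$E_1(x)=\dots=E_k(x)=0\tag{4}$$

with integer coefficients. They have the same 0/1 solutions as the instance, because a nonzero residual lies in $\{-1,1,2\}$ and is not divisible by 4.

We let $n$ grow with $k$ fixed. A quantity is *moderate* if, for all large $n$, its absolute value is at most $2^{C\ell}$ for an absolute constant $C$ that does not depend on $k$. The coefficients of (4) are moderate, and so is $n^{O(\log\log n)}$. A product of boundedly many moderate quantities is moderate.

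### Dependence on the Accuracy

**Proposition 6.** *There are constants $c>0$ and $w_0$ with the following property. Fix $w\ge w_0$ and a generator with $g(y')-g(y)\ge c_g(y'-y)$ for all $y<y'$, where $c_g>0$. Under ETH, no algorithm finds $\epsilon$-optimal strategies in all games of width at most $w$ in time $(1/\epsilon)^{cw}|G|^{O(1)}$. Without a bound on the width, time polynomial in $|G|$ and $1/\epsilon$ is impossible unless P = NP.*

*Proof.* The leader has actions $a_i,\bar a_i$ for each variable. Put $x_i=n\delta_{a_i}$ and $\bar x_i=n\delta_{\bar a_i}$. Consider the pairs of affine forms

$$(\phi,\phi')=(E_j,E_j),\qquad(x_i+\bar x_i-1,\;x_i+\bar x_i-1),\qquad(x_i,\bar x_i).$$

Always $\phi\phi'\ge0$. Let $K$ be a moderate bound on the absolute values of all these forms. For each pair, create two follower actions with

$$u_f=\tfrac12\pm\tfrac{\phi}{2K},\qquad u_l=\tfrac12\mp\tfrac{\phi'}{2K}.$$

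At $p=1/2$, their joint contribution to the sum in (2) is at most $-c_g\phi\phi'/(2K^2)$, and it is zero if $\phi\phi'=0$.

Suppose that (4) has a 0/1 solution, so that $\max F=1/2$. If $\epsilon\le c_g\zeta^2/(2K^2mg(1))$, every $\epsilon$-optimal strategy has $\phi\phi'\le\zeta^2$ for all pairs. Then $|E_j(x)|\le\zeta$, and each $x_i$ is within $2\zeta$ of 0 or 1. For a sufficiently large moderate $1/\zeta$, the rounded vector has $|E_j|<1$ and hence solves (4). So a moderate $1/\epsilon$ suffices to decide the instance.

Subtract the constant terms and zero out the $2k$ columns of the forms $E_j$. Both utility matrices become block diagonal with the same $2\times4$ blocks. By Observation 2(iii), the width is at most $C_1k$ for an absolute constant $C_1$. Take the largest power of two $k$ with $C_1k\le w$. Then $(1/\epsilon)^{cw}=2^{O(cn)}$, which contradicts ETH for small $c$.

For the last claim, use the original equations in place of (4). Then $K$, $1/\zeta$ and $1/\epsilon$ are polynomial in $n$. □

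Take $g(y)=1+y$ and subtract 1 from the leader's utilities. These games then meet the conditions of Proposition 4 of Černý *et al.* [2020]. Those conditions therefore do not give time polynomial in $1/\epsilon$ unless P = NP. The argument there treats $uv^T+vu^T$ as semidefinite, but this matrix is indefinite when $u$ and $v$ are linearly independent.

### Dependence on the Rationality

The gap in Proposition 6 is exponentially small. To get a gap close to 1, we build a system of linear constraints in nonnegative variables, together with many linear *tests*. If (4) has no 0/1 solution, far fewer tests can be passed than otherwise. The *violation* of an assignment is the largest amount by which it fails a constraint.

**Reduction to one quadratic identity.** We force integrality through a single square, an idea related to that of Matsui [1996]. Divide the $n$ variables into $k$ blocks of $\ell$. In a block $x_1,\dots,x_\ell$, add variables $\xi_1,\dots,\xi_\ell$ and define the linear forms

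$$s_i=\sum_{t\le i}4^tx_t,\qquad z_i=\sum_{t\le i}(16^tx_t+2\cdot4^t\xi_t).$$

We impose (4) and, in each block,

$$x_i\le1,\qquad\xi_i\ge s_{i-1}-4^i(1-x_i)/3.\tag{5}$$

These constraints imply $\xi_i\ge x_i\xi_i\ge x_is_{i-1}-4^ix_i(1-x_i)/3$. Hence

$$(z_i-s_i^2)-(z_{i-1}-s_{i-1}^2)=16^ix_i(1-x_i)+2\cdot4^i(\xi_i-x_is_{i-1})\ge x_i(1-x_i).\tag{6}$$

A *claim* is a pair $(s,z)$ of a vector and a scalar, and its *defect* is $z-\|s\|_2^2$. In the *root claim*, $s\in\mathbb R^k$ lists the values $s_\ell$ of the blocks, and $z$ is the sum of their values $z_\ell$.

**Recursive verification.** We replace each claim by many claims of half the size. This combines the principle of the sum-check protocol [Lund *et al.*, 1992] with the folding of inner products [Bootle *et al.*, 2016] and Toom's [1963] multiplication by interpolation.

Put $\kappa=\log_2k$, $J=\lceil\log_2(2\ell+2)\rceil$, $D=\kappa+J$ and $T=D^2$. Take a complete $T$-ary tree of depth $D$, with the root claim at its root. An inner node of depth $d$ with claim $(s,z)$ has its own variables $s',s'',P,Q,R$.

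If $d<\kappa$, then $s'$ and $s''$ are vectors of half the length of $s$. We put $M_d=1$ and impose

$$s=(s',s''),\qquad z=P+R.\tag{7}$$

If $d\ge\kappa$, all quantities are scalars. We put $M_d=2^{2^{D-d-1}}$ and impose

$$s=s'+M_ds'',\qquad z=P+2M_dQ+M_d^2R.\tag{8}$$

In both cases, child $t\in\{1,\dots,T\}$ has the claim

$$(s'+ts'',\;P+2tQ+t^2R).$$

For each leaf with claim $(s,z)$ and each integer $0\le r<2(T+1)^D$, we introduce the test $\psi_r=z-2rs+r^2$ and the constraints

$$\psi_r\ge s-r,\qquad\psi_r\ge r-s.\tag{9}$$

The system has size $n^{O(\log\log n)}$ and moderate coefficients. The product $\prod_dM_d<2^{2^J}\le2^{4\ell+4}$ is also moderate.

**Lemma 7.** *There are moderate integers $W$ and $\Lambda$ such that:*

*(a) If (4) has a 0/1 solution, some assignment of total value at most $W$ satisfies all constraints and makes $T^D$ tests zero.*

*(b) Otherwise, under every nonnegative assignment of total value at most $W$ and violation at most $1/\Lambda$, at most $2T^D/D$ tests have value at most $1/\Lambda$.*

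*Proof.* (a) Take a solution and put $\xi_i=x_is_{i-1}$. Constraints (5) hold because $s_{i-1}\le4^i/3$. The root defect is zero by the identity in (6).

At each inner node, split $s$ into its two halves in case (7), or into its remainder and quotient modulo $M_d$ in case (8). Put $P=\|s'\|_2^2$, $Q=\langle s',s''\rangle$ and $R=\|s''\|_2^2$. All claims are then integral with defect zero.

The entries of $s$ at the root are below $4^{\ell+1}\le2^{2^J}$. By induction, those at depth $d$ are below $(T+1)^d2^{2^{\min(J,D-d)}}$. Thus all values are moderate, and we let $W$ be a moderate bound on their sum. At a leaf, $s$ is an integer below $2(T+1)^D$ and $\psi_r=(s-r)^2$. So (9) holds, and the test with $r=s$ is zero.

(b) Write $\zeta=1/\Lambda<1/4$. The moderate bounds $K_0,K_1$ below do not depend on $\Lambda$.

We first bound the root defect. Rounding any $x\in[0,1]^n$ to the nearest 0/1 vector moves it by at most $2\sum_ix_i(1-x_i)$ in the 1-norm, and the rounded vector has some $|E_j|\ge1$. Hence

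$$\sum_ix_i(1-x_i)+\max_j|E_j(x)|$$

is at least the reciprocal of a moderate number. In the given assignment, replace each $x_i$ by $\min(x_i,1)$ and increase each $\xi_i$ by a moderate multiple of $\zeta$, so that (5) holds exactly. This changes the root defect and each $E_j$ by at most a moderate multiple of $\zeta$. Summing (6) now gives a moderate $K_0$ such that the original root defect is at least $1/K_0$ whenever $\zeta\le1/K_0$.

Next, consider an inner node of depth $d$. Put

$$\alpha_0=P-\|s'\|_2^2,\qquad\alpha_1=2(Q-\langle s',s''\rangle),\qquad\alpha_2=R-\|s''\|_2^2.$$

Child $t$ has defect exactly $\alpha_0+\alpha_1t+\alpha_2t^2$. The node's own defect is $\alpha_0+\alpha_2$ in case (7) and $\alpha_0+\alpha_1M_d+\alpha_2M_d^2$ in case (8), up to an error of at most $K_1\zeta$. Here $K_1\ge2$ is moderate, because all variables are at most $W$.

Suppose that three children have defects of absolute value at most $\tau$. Lagrange interpolation at three distinct integers in $[1,T]$ gives $|\alpha_j|\le3T^2\tau$ for $j=0,1,2$. So the node's defect has absolute value at most $9T^2M_d^2\tau+K_1\zeta$.

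Define $\tau_D=K_1\zeta$ and $\tau_d=10T^2M_d^2\tau_{d+1}$. Call a node of depth $d$ *accurate* if its defect has absolute value at most $\tau_d$. We have shown that an inaccurate node has at most two accurate children.

The ratio $\tau_0/\zeta$ is moderate, so a moderate $\Lambda$ ensures $\zeta\le\tau_0<1/K_0$. The root is then inaccurate. At each step, a uniformly random downward path moves from an inaccurate node to an accurate one with probability at most $2/T$. Hence at most a fraction $2D/T=2/D$ of the leaves is accurate.

Finally, suppose that $\psi_r\le\zeta$ at a leaf. By (9), $\psi_r\ge-\zeta$ and $|s-r|\le2\zeta<1/2$. So the leaf has only one such $r$. Its defect $\psi_r-(s-r)^2$ has absolute value at most $\zeta+4\zeta^2\le\tau_D$, so the leaf is accurate. □

A logit follower can enforce the constraints and count the passed tests at the same time. This gives our main lower bound.

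**Theorem 8.** *There are constants $c>0$ and $w_0$ with the following property. Fix $w\ge w_0$ and any $\epsilon<1$. Consider the problem of finding an $\epsilon$-optimal strategy, given a general-sum game with utilities in $[0,1]$, a decomposition of width at most $w$, and a logit parameter $\lambda\ge1$.*

*(a) Under ETH, no algorithm solves it in time $\lambda^{cw}\cdot2^{(\log|G|)^{O(1)}}$.*

*(b) No algorithm solves it in time polynomial in $|G|$ and $\log\lambda$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$.*

*Both statements hold even if the leader's utility is 0 or 1 and depends only on the follower's action.*

*Proof.* The leader has one action for each variable of the system, and one idle action. A strategy $\delta$ assigns the value $W\delta_a$ to variable $a$. Write all constraints as inequalities $\phi\le0$. The follower's $m$ actions are listed below, each with a *score*.

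| Follower's action | Score | $u_l$ |
|---|---|---|
| one per constraint $\phi\le0$ | $3m^2\Lambda\phi-m$ | 0 |
| one per test $\psi$ | $-m\Lambda\psi$ | 1 |
| one outside option | an integer within 1 of $\ln(T^D/\sqrt D)$ | 0 |

Each score is affine in $\delta$, so it is the expectation of its values at the pure strategies. These values are moderate. Let $\lambda$ be a moderate integer that is at least twice their absolute values, and put $u_f=\frac12+\text{score}/\lambda$. The follower then plays each action with probability proportional to the weight $e^{\text{score}}$. The game is built in time $n^{O(\log\log n)}$.

*Solvable instances.* Use the assignment of Lemma 7(a). The tests have total weight at least $T^D$. The constraints have total weight at most $me^{-m}\le1$, and the outside option has weight at most $eT^D/\sqrt D$. Hence $\max F\ge1-O(D^{-1/2})$.

*Unsolvable instances.* Take any strategy, let $\zeta\ge0$ be its violation, and put $\sigma=m\Lambda\zeta$. By (9), each test has weight at most $e^\sigma$.

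If $\sigma\ge1$, the most violated constraint has weight $e^{3m\sigma-m}\ge e^{\sigma+m}$. Therefore $F\le me^{-m}$.

If $\sigma<1$, Lemma 7(b) applies. At most $2T^D/D$ tests have weight at least $e^{-m}$, and each has weight at most $e$. The tests thus have total weight at most $2eT^D/D+1$. Comparing this with the outside option gives $F=O(D^{-1/2})$.

Both $m$ and $D$ tend to infinity with $n$. An $\epsilon$-optimal strategy therefore has value at least $1-\epsilon-o(1)$ for solvable instances and $o(1)$ for the others. We can tell these apart by evaluating $F$ to constant accuracy, which takes polynomial time after subtracting the largest score.

*Width.* The leader's matrix has rank one. In the follower's matrix, subtract the constant terms and zero out the $O(k)$ columns for (4) and for the root's constraints. By Observation 2(iii), the leader's matrix and these changes account for $O(k)$ in every $\rho(S)$. The remaining matrix is block diagonal, with $k$ blocks for (5) and one block for the verification tree. We decompose the blocks separately and join them, and the remaining actions, in any order.

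In a block for (5), list $x_1,\xi_1$ and their two constraints, then $x_2,\xi_2$ and theirs, and so on. Use the prefixes as nodes. Constraints inside a prefix involve only variables inside it. Constraints outside depend on the inside variables only through $s_{i-1},x_i,\xi_i$, where $i$ is the last index reached. So the cut rank is at most 3.

In the tree block, process the nodes from the leaves up. At a node $\nu$, join the sets of its children's subtrees one at a time. Then add the variables, constraints and tests of $\nu$ one at a time. A node's variables occur only in its own forms and in those of its children. Hence, for any set formed at $\nu$, every nonzero entry across the cut belongs to a variable of $\nu$ or of its parent. There are $O(k)$ such variables.

The width is therefore at most $C_1k$, and $\lambda\le2^{C_2n/k}$, for absolute constants $C_1,C_2$. Put $w_0=C_1$. For (a), take the largest power of two $k$ with $C_1k\le w$. Then $\lambda^{cw}\le2^{2cC_1C_2n}$ and $2^{(\log|G|)^{O(1)}}=2^{o(n)}$, which contradicts ETH for a small absolute constant $c$. For (b), take $k=1$, so that $\log\lambda=O(n)$. □

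## 6 Conclusion

Bounded rank-width is enough separability to approximate QSE in time polynomial in the size of the game, the steepness of the generator and $1/\epsilon$. It covers classical economic games to which the methods for security games do not apply. Under ETH, the exponents of the logit rationality and of $1/\epsilon$ are both $\Theta(w)$ for algorithms polynomial in the size of the game.

The lower bounds concern worst-case general-sum games of a given width. They do not show that every class of unbounded width is hard. We have not optimized the constants in Theorem 5 or evaluated the algorithm experimentally. It remains open whether, for comparison games of fixed order and a fixed error, the dependence on the rationality can be made polylogarithmic.

## References

[Awerbuch and Kleinberg, 2008] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74, 2008.

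[Bienstock and Muñoz, 2018] D. Bienstock and G. Muñoz. LP formulations for polynomial optimization problems. *SIAM Journal on Optimization*, 28, 2018.

[Bootle *et al.*, 2016] J. Bootle, A. Cerulli, P. Chaidos, J. Groth, and C. Petit. Efficient zero-knowledge arguments for arithmetic circuits in the discrete log setting. In *EUROCRYPT*, 2016.

[Černý *et al.*, 2020] J. Černý, V. Lisý, B. Bošanský, and B. An. Dinkelbach-type algorithm for computing quantal Stackelberg equilibrium. In *IJCAI*, 2020.

[Conitzer and Sandholm, 2006] V. Conitzer and T. Sandholm. Computing the optimal strategy to commit to. In *ACM EC*, 2006.

[Courcelle and Kanté, 2007] B. Courcelle and M. M. Kanté. Graph operations characterizing rank-width and balanced graph expressions. In *WG*, 2007.

[Cunningham and Geelen, 2007] W. H. Cunningham and J. Geelen. On integer programming and the branch-width of the constraint matrix. In *IPCO*, 2007.

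[Dinkelbach, 1967] W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 13, 1967.

[Faenza *et al.*, 2022] Y. Faenza, G. Muñoz, and S. Pokutta. New limits of treewidth-based tractability in optimization. *Mathematical Programming*, 191, 2022.

[Fomin *et al.*, 2018] F. V. Fomin, F. Panolan, M. S. Ramanujan, and S. Saurabh. On the optimality of pseudo-polynomial algorithms for integer programming. In *ESA*, 2018.

[Grötschel *et al.*, 1981] M. Grötschel, L. Lovász, and A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*, 1, 1981.

[Impagliazzo *et al.*, 2001] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 2001.

[Lund *et al.*, 1992] C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *Journal of the ACM*, 39, 1992.

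[Matsui, 1996] T. Matsui. NP-hardness of linear multiplicative programming and related problems. *Journal of Global Optimization*, 9, 1996.

[McKelvey and Palfrey, 1995] R. D. McKelvey and T. R. Palfrey. Quantal response equilibria for normal form games. *Games and Economic Behavior*, 10, 1995.

[Milec *et al.*, 2021] D. Milec, J. Černý, V. Lisý, and B. An. Complexity and algorithms for exploiting quantal opponents in large two-player games. In *AAAI*, 2021.

[Oum and Seymour, 2006] S. Oum and P. Seymour. Approximating clique-width and branch-width. *Journal of Combinatorial Theory, Series B*, 96, 2006.

[Pinelis, 2006] I. Pinelis. On l'Hospital-type rules for monotonicity. *Journal of Inequalities in Pure and Applied Mathematics*, 7, 2006.

[Schaefer, 1978] T. J. Schaefer. The complexity of satisfiability problems. In *STOC*, 1978.

[Tambe, 2011] M. Tambe. *Security and Game Theory*. Cambridge University Press, 2011.

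[Toom, 1963] A. L. Toom. The complexity of a scheme of functional elements realizing the multiplication of integers. *Soviet Mathematics Doklady*, 1963.

[Yang *et al.*, 2012] R. Yang, F. Ordóñez, and M. Tambe. Computing optimal strategy against quantal response in security games. In *AAMAS*, 2012.
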